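# Sharp rates for kNN partial linear estimation with few locating functions and missing responses on a manifold of curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best performance of the kNN local linear estimator in the semi-functional partial linear model with responses missing at random, over the choice of its locating function. The curves have a smooth positive density on a closed $d$-dimensional manifold. The regression functions are smooth, and the response probability is positive with non-integer or infinite smoothness $\gamma$. The kernel is bounded away from zero on its support, and $\log^2n\le k\le n/\log^3n$. We allow any $q<d$ locating functions that are computed from the curves alone and have leverages of order $1/k$. With $s=\min(\gamma,2q+1)$, the best rate for the slope in this family is $n^{-\min\{1/2,\,2(1+s)/(d+2s)\}}$. The usual centred normal limit can hold throughout the model class exactly when $d<4+2s$. With one locating function and a smooth response probability, the last such dimension is nine, and the squared distance reaches it. A data-driven choice among polynomially many candidates does not improve the exponent.

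**Keywords:** functional data; partial linear regression; missing at random; kNN estimation; locating function; saturation

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62R10

## 1. Introduction

Nonparametric methods for functional data compare curves through a semi-metric [1]. When scalar covariates are also recorded, a common choice is the semi-functional partial linear model of [2],
$$Y=X^T\beta+m(\xi)+\varepsilon .$$
Its slope is estimated as in [3,4]: one smooths $Y$ and $X$ against the curve $\xi$ and regresses the residuals on each other.

Several smoothers have been used for this purpose. The local linear smoother of Barrientos-Marin et al. [5] fits an intercept and one scalar regressor $\varrho(\cdot,\xi)$, called the locating function. In the partial linear model, kNN bandwidths were studied in [6], responses missing at random (MAR) in [7], and kNN local linear weights in [8]. Naceri et al. [9] combine these features. They state asymptotic normality of the slope and a uniform rate for $m$, and they credit the local linear step with a smaller bias. When small balls have probability of order $h^d$, their conditions on $k$ require a Hölder exponent larger than $d$.

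We ask how far such results can be improved when the regression functions are infinitely smooth and the locating function is chosen as well as possible.

The closest earlier results are sufficient conditions for particular smoothers. Li [10] showed that a nonnegative kernel gives a root-$n$ normal slope up to dimension five, and Linton [11] derived second-order expansions for local polynomial versions. Local polynomials adapt to the design [12], but they need at least $d$ regressors; functional versions with many regressors are studied in [13,14]. Okuno and Shimodaira [15] reduce the bias of kNN classifiers by regression on even powers of the distance, an idea developed in [16]. Our upper bound uses their idea. We know of no earlier lower bound that ranges over the choice of the regressors.

Such a bound is the main contribution here. For $q$ locating functions with bounded leverage we identify two obstructions.

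1. An unknown response probability, even a $C^\infty$ one, limits the order of the smoothing bias to $h^{2q+2}$. For $q=0$ this is the classical saturation of positive operators [17]. For $q\ge1$ the weights can change sign arbitrarily often, and our proof uses a Gram determinant instead.
2. When $q<d$, the respondents in a window are unbalanced in some direction that the fit cannot correct. This leaves a residual of order $h(k^{-1/2}+h^\gamma)$.

Together these give the exact rate. The results concern this family of estimators and are not minimax bounds over all procedures.

Section 2 defines the estimators. Section 3 gives the assumptions and theorems, and Section 4 works out examples. The proofs are in the Appendix.

## 2. The model and its estimation

We observe $n$ independent copies of $(X,\xi,\delta,\delta Y)$, where $X\in\mathbb R^p$, the curve $\xi$ lies in a Hilbert space with norm $\|\cdot\|$, and
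$$Y=X^T\beta+m(\xi)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\xi)=0 .$$
The indicator $\delta$ is independent of $Y$ given $(X,\xi)$. Put
$$\pi(x)=\mathbb P(\delta=1\mid\xi=x),\qquad g(x)=\mathbb E(X\mid \xi=x,\delta=1),\qquad \eta=X-g(\xi).$$

As in [9], let $h_i$ be the smallest radius for which the closed ball around $\xi_i$ contains $k$ of the $n$ curves. The window and the kernel weights are
$$J_i=\{j:\|\xi_j-\xi_i\|\le h_i/2\},\qquad K_{ij}=K(\|\xi_j-\xi_i\|/h_i).$$

A **rule with $q$ locating functions** gives, for each $n$, $k$ and $i$, vectors $\varrho_{ij}\in\mathbb R^q$, $j\in J_i$, with $\varrho_{ii}=0$. They may be arbitrary measurable functions of $(\xi_1,\dots,\xi_n)$. For data $f=(f_j)$, minimise
$$\sum_{j\in J_i}\delta_jK_{ij}\,(f_j-a-b^T\varrho_{ij})^2$$
over $(a,b)$, and write the fitted intercept as $\sum_jW_{ij}f_j$. If the minimiser is not unique, set $W_{ij}=\mathbb 1\{j=i\}$. With the residual $R_i(f)=f_i-\sum_jW_{ij}f_j$, the estimators are
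$$\widehat\beta=\Big(\sum_i\delta_iR_i(X)R_i(X)^T\Big)^{-1}\sum_i\delta_iR_i(X)R_i(Y),\qquad \widehat m(\xi_i)=\sum_jW_{ij}(Y_j-X_j^T\widehat\beta).$$
We set $\widehat\beta=0$ if the matrix is singular. For $q=1$ these are the estimators (2.14) and (2.15) of [9]. For $q=0$ they are the local constant estimators.

The **radial rule** is
$$\varrho_{ij}=\big(\|\xi_j-\xi_i\|^2,\ \|\xi_j-\xi_i\|^4,\dots,\|\xi_j-\xi_i\|^{2q}\big).$$

## 3. Notations and assumptions

Fix $\gamma\in(0,\infty]$, not an integer. Write
$$h=(k/n)^{1/d},\qquad s=\min(\gamma,2q+1),\qquad b_n(k)=h^2\big(k^{-1}+h^{2s}\big),$$
and
$$\mathcal E_n=\frac1n\sum_i\delta_i\{\widehat m(\xi_i)-m(\xi_i)\}^2 .$$

### 3.1. Technical assumptions

**(H1)** The curve $\xi$ has a positive $C^\infty$ density on a compact $C^\infty$ submanifold $M$ of dimension $d\ge1$, without boundary. Its law is fixed throughout.

**(H2)** The functions $m$ and $g$ are $C^\infty$ on $M$, and $\pi$ is positive and in the Hölder class $C^\gamma(M)$. The function $\mathbb E(|\eta|^4+\varepsilon^4\mid\xi,\delta=1)$ is bounded, and $\Sigma=\mathbb E(\delta\eta\eta^T)$ is invertible.

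**(H3)** The kernel lies between two positive constants on $[0,1/2]$ and vanishes elsewhere. Also $\log^2n\le k\le n/\log^3n$.

**(H4)** Let $V_i\subset\mathbb R^{J_i}$ be spanned by the constant vector and the $q$ coordinates of $(\varrho_{ij})_j$. There is a constant $\Lambda$ such that, almost surely for large $n$, for all $i$ and all $k$ in (H3), we have $\dim V_i=q+1$ and
$$\max_{j\in J_i}v_j^2\le\frac{\Lambda}{k}\sum_{j\in J_i}v_j^2\qquad(v\in V_i).$$

A rule satisfying (H4) is called **regular**. It is **balanced** if, in addition, $k^{-1}\sum_jK_{ij}v_j\to0$ almost surely, uniformly over $k$, $i$ and $v\in V_i$ with $v_i=0$ and $\max_j|v_j|\le1$.

Let $\mathcal P_\gamma$ be the class of models satisfying (H2), with any $p$. The lower bounds use only the subclass $\mathcal G_\gamma$ in which $p=1$, $g=m$, $1/2\le\pi\le3/4$, and $\eta,\varepsilon$ are independent standard normal variables, independent of $(\xi,\delta)$.

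**Comments on the assumptions.** Condition (H1) gives the small-ball assumptions (A1)–(A2) of [9] with $\phi(h)=h^d$. The kernel used in the numerical work of [9] satisfies (H3).

Condition (H4) says that all leverages are $O(1/k)$. It follows from the inequality $C_1\|y-x\|\le|\varrho(y,x)|\le C_2\|y-x\|$ in assumption (A7) of [9]. It also holds for the radial rule (Lemma A.1).

Balance is a sample version of assumption (A8) of [9], and we do not impose it in general. Indeed, for $d\ge2$ a small punctured ball in $M$ is connected. A continuous $\varrho$ satisfying (A7) therefore has constant sign there and violates (A8).

### 3.2. Main results

Assume (H1) and (H3). With $\Gamma=\mathbb E(\delta\varepsilon^2\eta\eta^T)$, the limit of interest is
$$\sqrt n(\widehat\beta-\beta)\xrightarrow{\ \mathcal D\ }N(0,\Sigma^{-1}\Gamma\Sigma^{-1}).\tag{3.1}$$
In the first two theorems, $k=k_n$ is deterministic. Every model is fixed as $n\to\infty$.

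**Theorem 3.1.** *Take any regular rule with $q<d$ locating functions, and let $\rho_n>0$.*

*(i) If (3.1) holds at every model of $\mathcal G_\gamma$, then $\sqrt n\,b_n(k)\to0$.*

*(ii) If $\widehat\beta-\beta=O_P(\rho_n)$ at every model of $\mathcal G_\gamma$, then $n^{-1/2}+b_n(k)=O(\rho_n)$.*

*(iii) If $\mathcal E_n=O_P(\rho_n)$ at every model of $\mathcal G_\gamma$, then $k^{-1}+h^{2+2s}=O(\rho_n)$.*

*For a balanced rule, all three statements hold with $s$ replaced by $\min(\gamma,1)$.*

**Theorem 3.2.** *For the radial rule with any $q\ge0$, at every model of $\mathcal P_\gamma$,*
$$\widehat\beta-\beta=O_P\big(n^{-1/2}+b_n(k)\big),\qquad \mathcal E_n=O_P\big(k^{-1}+h^{2+2s}\big).$$
*If $\sqrt n\,b_n(k)\to0$, then (3.1) holds.*

**Corollary 3.1.** *Let $q<d$, and optimise over regular rules with $q$ locating functions and over sequences $k_n$. The limit (3.1) can hold throughout $\mathcal P_\gamma$ if and only if*
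$$d<4+2\min(\gamma,2q+1).$$
*The best rates valid throughout $\mathcal P_\gamma$ are $n^{-\min\{1/2,\,2(1+s)/(d+2s)\}}$ for $\widehat\beta-\beta$ and $n^{-(2+2s)/(d+2+2s)}$ for $\mathcal E_n$.*

In [9], $k$ is selected by cross-validation. The next result covers every selection method, including one that knows $\beta$.

**Theorem 3.3.** *Let $q<d$ and $d>4+2s$. For each $n$, take a list of at most $n^{C_0}$ pairs (rule, $k$), where $C_0$ is fixed. Suppose that the rules have $q$ locating functions and satisfy (H4) simultaneously, with the same $\Lambda$. Then there is a model in $\mathcal G_\gamma$ at which, almost surely,*
$$\min_{\mathrm{list}}|\widehat\beta-\beta|\ \ge\ n^{-2(1+s)/(d+2s)-o(1)} .$$

## 4. Examples and applications

### 4.1. Smooth response probabilities

A simple instance of (H1) is $\xi(t)=\sum_{a=1}^d\cos(at+\Theta_a)$ in $L^2[0,2\pi]$, with independent uniform phases. For $\gamma=\infty$ our results give Table 1.

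**Table 1.** Best performance of regular rules with $q<d$ and $\gamma=\infty$.

| Rules | (3.1) attainable exactly for | Best slope rate for larger $d$ |
|---|---|---|
| Balanced, including local constant | $d\le5$ | $n^{-4/(d+2)}$ |
| One locating function | $d\le9$ | $n^{-8/(d+6)}$ |
| $q$ locating functions | $d\le4q+5$ | $n^{-(4q+4)/(d+4q+2)}$ |

Thus, for $d\ge2$, a balanced locating function does not improve on the rates of the local constant fit. The least number of locating functions that allows (3.1) is $\lfloor(d-2)/4\rfloor$.

For $d\ge4$, the condition $\sqrt n\,b_n(k)\to0$ reads
$$n^{(d-4)/(2d-4)}\ll k\ll n^{1-d/(4+4s)} .$$
With one locating function and $d=9$, this is $n^{5/14}\ll k\ll n^{7/16}$. The requirement $k\gg\sqrt n\log^2n$ of [9] must therefore be dropped to reach this dimension. At $d=10$ the root-$n$ rate is still attainable, but (3.1) fails at some model.

### 4.2. The role of the missing responses

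Suppose that no response is missing. Take the least squares fit on any space $V^*$ containing the constants, such as polynomials of high degree. Its weights have the form $K_{ij}\kappa_j/k$ with $\kappa\in V^*$. The single locating function $\varrho_{ij}=\kappa_j-\kappa_i$ gives exactly the same weights, because $\kappa$ lies in $\operatorname{span}(1,\varrho)\subset V^*$ and represents evaluation at $i$ on that subspace.

So with complete data, one locating function computed from the curves can imitate any local polynomial. The limits in Table 1 are caused by missingness. They become stricter when $\pi$ is rough. If $\gamma\le1/2$, no regular rule with $q<d$ gives (3.1) throughout $\mathcal P_\gamma$ in any dimension above four.

## 5. Conclusions

Under (H1)–(H4) and $q<d$, the best rates of the kNN local least squares estimators depend only on $d$ and $\min(\gamma,2q+1)$. Even powers of the distance attain these rates and need no coordinates on the manifold.

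The lower bounds do not cover signed kernels or rules with unbounded leverage. Nor do they cover locating functions trained on $(X,Y,\delta)$, beyond the selection allowed in Theorem 3.3. We have not determined the best rate when $q\ge d$ and $\gamma$ is finite.

## References

1. F. Ferraty, P. Vieu, *Nonparametric functional data analysis*, Springer, New York, 2006.
2. G. Aneiros-Pérez, P. Vieu, Semi-functional partial linear regression, *Stat. Probab. Lett.*, **76** (2006), 1102–1110.
3. P. M. Robinson, Root-N-consistent semiparametric regression, *Econometrica*, **56** (1988), 931–954.
4. P. Speckman, Kernel smoothing in partial linear models, *J. R. Stat. Soc. B*, **50** (1988), 413–436.
5. J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010), 617–632.
6. N. Ling, G. Aneiros-Pérez, P. Vieu, kNN estimation in functional partial linear modeling, *Statist. Papers*, **61** (2020), 423–444.
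7. N. Ling, R. Kan, P. Vieu, S. Meng, Semi-functional partially linear regression model with responses missing at random, *Metrika*, **82** (2019), 39–70.
8. N. H. Kedir, T. Benchikh, A. Naceri, O. Fetitah, Local linear-kNN smoothing for semi-functional partial linear regression, *Hacet. J. Math. Stat.*, **53** (2024), 537–555.
9. A. Naceri, T. Benchikh, I. M. Almanjahie, O. Fetitah, M. K. Attouch, F. Alshahrani, The k nearest neighbors local linear estimator of semi functional partial linear model with missing response at random, *AIMS Math.*, **10** (2025), 15929–15954.
10. Q. Li, On the root-N-consistent semiparametric estimation of partially linear models, *Econ. Lett.*, **51** (1996), 277–285.
11. O. Linton, Second order approximation in the partially linear regression model, *Econometrica*, **63** (1995), 1079–1112.
12. J. Fan, Design-adaptive nonparametric regression, *J. Amer. Statist. Assoc.*, **87** (1992), 998–1004.
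13. F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, arXiv:1907.08074.
14. M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819.
15. A. Okuno, H. Shimodaira, Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate, *Adv. Neural Inf. Process. Syst.*, **33** (2020).
16. R. Cao, T. Tanaka, A. Okuno, H. Shimodaira, Improving nonparametric classification via local radial regression with an application to stock prediction, arXiv preprint, 2021.
17. P. P. Korovkin, *Linear operators and approximation theory*, Hindustan Publishing, Delhi, 1960.
18. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, *Electron. J. Stat.*, **3** (2009), 1305–1321.

## Appendix

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$ or $i$, and they depend on the rule only through $q$ and $\Lambda$. A function on $M$ is identified with its vector of values at the sample curves.

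### A.1. Windows and the expansion of the slope

**Lemma A.1.** *(a) There is $r_0>0$ such that, for each $x\in M$, the ball of radius $r_0$ around $x$ in $M$ has a chart $\Phi_x$ on $\{z\in\mathbb R^d:|z|<r_0\}$ with $\|\Phi_x(z)-x\|=|z|$. Uniformly in $x$, these charts are bi-Lipschitz with bounded derivatives, and the density $\mu_x(z)$ of $\xi$ in the chart is bounded below and has bounded derivatives.*

*(b) Almost surely for large $n$, every ball of $M$ with radius $r\le r_0$ and $nr^d\ge\log^{3/2}n$ contains between $cnr^d$ and $Cnr^d$ sample curves.*

*(c) The radial rule is regular. So is every rule with $q=1$ and $C_1\|\xi_j-\xi_i\|\le|\varrho_{ij}|\le C_2\|\xi_j-\xi_i\|$.*

*Proof.* (a) This is the Morse lemma with a parameter. In a local parametrisation $F$ of $M$,
$$F(t)-F(t_0)=D(t,t_0)(t-t_0),\qquad D(t,t_0)=\int_0^1dF(t_0+u(t-t_0))\,du .$$
The matrix $D^*D$ is smooth and positive definite near the diagonal. Put $z=(D^*D)^{1/2}(t-t_0)$, and apply the inverse function theorem and compactness.

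(b) By (a), balls of radius $r$ have probability of order $r^d$. For each dyadic $r$ with $n(4r)^d\ge\log^{3/2}n$, take the balls of radii $r$ and $8r$ centred on a maximal $r$-separated set. There are $O(n)$ such balls in all. By Chernoff's inequality, their counts are within a factor two of their means, except with the summable probability $Cn\exp(-c\log^{3/2}n)$. Every ball with radius in $[2r,4r]$ lies between two of them.

Since $k\ge\log^2n$, part (b) applies at radius $th$ for every fixed $t>0$. In particular,
$$h_i\asymp h,\qquad |J_i|\asymp k,\qquad \text{each } j \text{ lies in at most } Ck \text{ windows}.\tag{A.1}$$

(c) In both cases $V_i$ consists of the polynomials of degree at most $q$ in one bounded variable, namely $\|\xi_j-\xi_i\|^2/h^2$ or $\varrho_{ij}/h$. The window contains $q+1$ balls of radius $ch$ on which the ranges of this variable are separated by a constant. In the second case, take one small ball around $\xi_i$ and one at distance of order $h$.

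Each ball contains at least $ck$ curves. So, for $v\in V_i$, each contains a curve at which $v^2\le Ck^{-1}\sum_jv_j^2$. Lagrange interpolation at these $q+1$ curves gives (H4). □

Call the sample of curves **good** if the conclusions of Lemma A.1(b) and (H4) hold. This is almost surely the case for large $n$.

Fix a good sample and a window $J_i$. For any $w\in\mathbb R^{J_i}$, define
$$\langle f,f'\rangle_w=\frac1k\sum_{j\in J_i}K_{ij}w_jf_jf'_j .$$
Let $\mathbf v$ be a column of $q+1$ elements of $V_i$ that are orthonormal for $\langle\cdot,\cdot\rangle_1$. By (H4), its values $\mathbf v_j\in\mathbb R^{q+1}$ are bounded. Put $G_w=\langle\mathbf v,\mathbf v^T\rangle_w$, so that $G_1=I$. When $G_w$ is invertible, put
$$P_wf=\mathbf v^TG_w^{-1}\langle\mathbf v,f\rangle_w,\qquad \kappa_w=\mathbf v_i^TG_w^{-1}\mathbf v,\qquad L_wf=(P_wf)_i=\langle\kappa_w,f\rangle_w .$$
Then $R_i(f)=f_i-L_\delta f$ and $W_{ij}=K_{ij}\delta_j\kappa_{\delta,j}/k$. Each $L_w$ reproduces $V_i$, and $\langle\mathbf v,f-P_wf\rangle_w=0$. Hence
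$$L_\delta f-L_wf=\mathbf v_i^TG_\delta^{-1}\langle\mathbf v,f-P_wf\rangle_{\delta-w}.\tag{A.2}$$

In matrix formulas, all indices are restricted to complete cases and $A=I-W$.

**Lemma A.2.** *Take a regular rule and a model in $\mathcal P_\gamma$. Given a good sample, with probability at least $1-Cne^{-ck}$, every window has $G_\delta\succeq\frac12(\min\pi)I$ and*
$$|W_{ij}|\le C/k,\qquad\|W\|_{\rm op}\le C,\qquad\|W\|_F^2\le Cn/k.\tag{A.3}$$
*Moreover $\widehat\Sigma:=n^{-1}(AX)^TAX\to\Sigma$ in probability, and*
$$\widehat\beta-\beta=\widehat\Sigma^{-1}\Big\{\frac1n\sum_i\delta_i\eta_i\varepsilon_i+B_n+o_P(n^{-1/2})\Big\},\qquad B_n=\frac1n\sum_i\delta_iR_i(g)R_i(m)=O_P(h^2).\tag{A.4}$$

*Proof.* We have $G_\pi\succeq(\min\pi)I$. Hoeffding's inequality for the entries of $G_\delta-G_\pi$ gives the bound on $G_\delta$, and hence on $|W_{ij}|$. By (A.1), the absolute row and column sums of $W$ are bounded. This gives the rest of (A.3).

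The rows of $W$ sum to one, and $m,g$ are Lipschitz. So $|R_i(m)|+|R_i(g)|\le Ch$ on this event.

Now condition on all curves and indicators. For complete cases, the pairs $(\eta_i,\varepsilon_i)$ are independent with bounded fourth moments. By the definition of $g$ and the MAR condition, $\eta_i$, $\varepsilon_i$ and $\eta_i\varepsilon_i$ are centred. We have
$$n\widehat\Sigma(\widehat\beta-\beta)=\eta^T\varepsilon+nB_n+\eta^T(A^TA-I)\varepsilon+\eta^TA^TAm+g^TA^TA\varepsilon .$$
The third term is centred, with variance at most $C\|A^TA-I\|_F^2\le Cn/k$. The last two are centred, with variances at most $Cnh^2$. All three are therefore $o_P(\sqrt n)$.

Finally, $AX-\eta=Ag-W\eta$ has squared norm $O_P(nh^2+n/k)=o_P(n)$. Hence $\widehat\Sigma\to\Sigma$. □

### A.2. The saturation bound

Fix a smooth embedding $\Psi:M\to\mathbb R^N$. By compactness, $|\Psi(y)-\Psi(x)|\asymp\|y-x\|$. Let $\mathcal U$ be the finite-dimensional space of functions on $M$ that are polynomials of degree at most $2q+2$ in $\Psi$. Fix a basis of $\mathcal U$. The norm of a polynomial on $\mathcal U$ or on $\mathcal U\times\mathcal U$ is its largest absolute coefficient in this basis.

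For a given window, define
$$H(w,f)=f_i\det G_w-\mathbf v_i^T\operatorname{adj}(G_w)\langle\mathbf v,f\rangle_w .$$
This is a homogeneous polynomial of degree $q+2$ in $(w,f)$. When $G_w$ is invertible, it equals $(f_i-L_wf)\det G_w$.

**Lemma A.3.** *For a good sample and large $n$, the restriction of $H$ to $\mathcal U\times\mathcal U$ has norm at least $ch^{2q+2}$. For a balanced rule, almost surely for large $n$, its norm is at least $ch^2$.*

*Proof.* Let $Q=|\Psi-\Psi(\xi_i)|^2$. Take $v\in V_i$ with $\langle v,v\rangle_1=1$. Since $v$ is bounded, the curves within distance $th$ of $\xi_i$ contribute at most $Ct^d$ to $\langle v,v\rangle_1$. Fix $t$ so that this is at most $1/2$. At the other curves $Q\ge ch^2$. Thus
$$G_Q\succeq ch^2I,\qquad \det G_Q\ge ch^{2q+2}.$$

For $0\le u\le1$, put
$$w_u=1+uQ,\qquad f_u=Q\sum_{a=0}^q(-uQ)^a .$$
These functions lie in a bounded subset of $\mathcal U$. Also $f_u(\xi_i)=0$, and $w_uf_u=Q+O(h^{2q+4})$ on the window. Therefore
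$$-H(w_u,f_u)=\mathbf v_i^T\operatorname{adj}(I+uG_Q)\langle\mathbf v,1\rangle_Q+O(h^{2q+4}).$$
The main term is a polynomial in $u$ of degree at most $q$. Since $1\in V_i$, its coefficient of $u^q$ is
$$\mathbf v_i^T\operatorname{adj}(G_Q)\langle\mathbf v,1\rangle_Q=(L_Q1)\det G_Q=\det G_Q .$$
Its largest absolute value on $[0,1]$ is therefore at least $c\det G_Q$. This proves the first claim.

For a balanced rule, write $\kappa_1=\kappa_{1,i}+v$ with $v\in V_i$ and $v_i=0$. Then
$$0=\langle\kappa_1,v\rangle_1=\kappa_{1,i}\langle1,v\rangle_1+\langle v,v\rangle_1 .$$
Balance and (H4) give $\max_j|v_j|\to0$. Since $\langle\kappa_1,1\rangle_1=1$, it follows that $\kappa_1\ge c$ on the window. Hence $|H(1,Q)|=\langle\kappa_1,Q\rangle_1\ge ch^2$. □

### A.3. A random model

We use random sums of bumps, a standard device in lower bounds (see, for example, [18]).

For $l\ge1$, take a maximal $2^{-l}$-separated set $\{x_{l\nu}\}_\nu$ in $M$. It has order $2^{ld}$ points. Rescaling a fixed smooth function of $\|y-x_{l\nu}\|^2$, and normalising in the first case, gives:

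- a partition of unity $\{\psi_{l\nu}\}_\nu$ with bounded overlap, where $\psi_{l\nu}$ is supported within distance $2^{1-l}$ of $x_{l\nu}$;
- cutoffs $\chi_{l\nu}$ equal to one within distance $2^{-l}/8$ of $x_{l\nu}$ and to zero beyond distance $2^{-l}/4$.

Their derivatives of order $r$ are $O(2^{lr})$. At level $l=0$ we use the single cutoff $\chi\equiv1$.

Let the $\zeta_{l\nu}$ be uniform on $[-1,1]$. Let $U_{l\nu},U'_{l\nu}\in\mathcal U$ have coordinates uniform on $[-1,1]$. Take all these variables independent of each other and of the curves. With $a_l=c_02^{-l^2}$, set
$$m=\sum_{l\ge0}a_l\sum_\nu\chi_{l\nu}U_{l\nu},\qquad \pi=\frac58+\sum_{l\ge0}a_l\sum_\nu\chi_{l\nu}U'_{l\nu}+c_0\sum_{l\ge1}2^{-l\gamma}\sum_\nu\zeta_{l\nu}\psi_{l\nu}.\tag{A.5}$$
If $\gamma=\infty$, omit the last sum and read $h^\gamma$ as $0$ below. Choose $c_0\le1$ so small that $1/2\le\pi\le3/4$ for all values of the coefficients.

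The series with coefficients $a_l$ converge in every $C^r$, with deterministic bounds. For the last series take $r=\lfloor\gamma\rfloor$. Its $r$th derivatives at two points at distance $y$ differ by at most
$$C\sum_l2^{l(r-\gamma)}\min(1,2^ly)\le Cy^{\gamma-r}.$$
So every realisation defines a model of $\mathcal G_\gamma$, say with $\beta=0$. We generate the $\delta_j$ by comparing $\pi(\xi_j)$ with independent uniform variables.

We need one elementary fact. For each $\tau>0$ there is $c>0$ such that every polynomial $P$ of degree at most $q+2$ on $\mathcal U\times\mathcal U$ satisfies
$$\mathbb P\big(|P(U',U)|<c\|P\|\big)\le\tau,\tag{A.6}$$
where $U,U'$ are independent and distributed as above. Otherwise, a limit of polynomials of norm one would vanish with probability at least $\tau$, which is impossible.

**Lemma A.4.** *Let $q<d$. There is a deterministic level $l^*$, with $2^{-l^*}\asymp h$, that has the following property. Condition on a good sample and on all coefficients in (A.5) except the $\zeta_{l^*\nu}$. For each $\tau>0$ there is $c>0$ such that, for large $n$ and each $i$, with probability at least $1-\tau$ the linear form $R_i$ on $\mathcal U$ has norm at least $ch(k^{-1/2}+h^\gamma)$.*

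*Proof.* Take $2^{-l^*}\in(\omega h/2,\omega h]$, where the constant $\omega$ is fixed below. Write
$$\pi=w+\alpha\sum_\nu\zeta_\nu\psi_\nu,\qquad\alpha=c_02^{-l^*\gamma},$$
suppressing the level. Here $w$ is fixed by the conditioning and takes values in $[1/2,3/4]$. Put $\kappa=\kappa_w$, which is bounded, and $\sigma=\alpha+k^{-1/2}$.

*Step 1: a direction that the fit misses.* Consider the functions
$$f(y)=e_0+e^T\{\Psi(y)-\Psi(\xi_i)\}/h,\qquad e_0^2+|e|^2=1,$$
where $e$ is tangent to $\Psi(M)$ at $\Psi(\xi_i)$. There are $d+1>q+1$ coefficients. So we can choose $f$ with $\langle\mathbf v,f\rangle_w=0$, that is, $P_wf=0$. This $f$ is bounded on the window.

For small fixed $t$ and large $n$, at most $Ctk$ curves of the window have $|f|\le t$. Indeed, if $|e|$ is below a small constant, then $|f|\ge1/2$ on the window. Otherwise, in the chart of Lemma A.1, $f=e_0+\tilde e^Tz/h+O(h)$ with $|\tilde e|\asymp1$. The set in question then lies in a slab, which is covered by $Ct^{1-d}$ balls of radius $th$. Lemma A.1(b) gives the count.

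*Step 2: sensitivity in this direction.* We have $\langle\kappa,1\rangle_w=1$, and $w=w(\xi_i)+o(1)$ on the window. Hence $\langle\kappa,1\rangle_1\ge1$ for large $n$. Put $\varphi=f/\max(f^2,t^2)$. By Step 1, we can fix $t$ so that
$$\langle\kappa,f\varphi\rangle_1\ge3/4.\tag{A.7}$$
The function $\varphi$ is bounded by $1/t$ and is $C/(t^2h)$-Lipschitz. So it differs from $\sum_\nu\varphi(x_\nu)\psi_\nu$ by at most $C\omega/t^2$. Fix $\omega$ small enough that
$$\sum_\nu\varphi(x_\nu)\lambda_\nu\ge1/2,\qquad \lambda_\nu:=\langle\kappa,f\psi_\nu\rangle_1 .$$
The constants that determine $t$ and $\omega$ are uniform in $w$. At most $C\omega^{-d}$ of the $\lambda_\nu$ are nonzero, so $\max_\nu|\lambda_\nu|\ge c$. By Cauchy–Schwarz, (A.7) also gives
$$\sum_jK_{ij}^2\kappa_j^2f_j^2\ge ck .$$

*Step 3: anti-concentration.* Both $G_\delta-G_w$ and $\langle\mathbf v,f\rangle_{\delta-w}$ have second moments at most $C\sigma^2$, and $\sigma\to0$. By (A.2),
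$$R_i(f)=f_i-T_1-T_2+O_P(\sigma^2),\qquad T_1=\alpha\sum_\nu\lambda_\nu\zeta_\nu,\quad T_2=\langle\kappa,f\rangle_{\delta-\pi},$$
uniformly in everything we have conditioned on.

If $\alpha>0$, then $T_1$ has a density bounded by $C/\alpha$. Given the $\zeta_\nu$, the variable $T_2$ is a sum of independent centred terms bounded by $C/k$, and its variance is of exact order $1/k$. Let $0<\theta<1/2$.

- If $k^{-1/2}\ge\theta^2\sigma$, the Berry–Esseen theorem for $T_2$ gives $\mathbb P(|f_i-T_1-T_2|\le\theta^3\sigma)\le C(\theta+k^{-1/2})$.
- Otherwise $\alpha\ge\sigma/2$. The same probability is then at most $\mathbb P(|T_2|>\theta\sigma)+\mathbb P(|f_i-T_1|\le2\theta\sigma)\le C\theta$.

Taking $\theta$ small, we get $|R_i(f)|\ge\theta^3\sigma/2$ with probability at least $1-\tau$. Since $hf$ lies in a bounded subset of $\mathcal U$, the lemma follows. □

**Lemma A.5.** *Let $q<d$, and let $l=0$ or $l=l_n$, where $2^{l_nd}\asymp\log^2n$. Under (A.5), given a good sample and for large $n$,*
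$$\mathbb P\big(B_n\ge c\,a_l^{2q+6}\,b_n(k)\big)\ge1-\exp(-c2^{ld}).$$
*For a balanced rule, almost surely for large $n$, this holds with $s$ replaced by $\min(\gamma,1)$.*

*Proof.* Put $a=a_l$. Condition on all coefficients except $(U_{l\nu},U'_{l\nu})_\nu$ and $(\zeta_{l^*\nu})_\nu$. For $l=l_n$, call the ball of radius $2^{-l}/16$ around $x_{l\nu}$ a *core*. For $l=0$ the only core is $M$.

Let $\xi_i$ lie in a core. Since $h=o(2^{-l})$, on its window we have
$$m=m^0+aU,\qquad \pi=\pi^0+aU',$$
where $(U,U')=(U_{l\nu},U'_{l\nu})$ is independent of $(m^0,\pi^0)$. Take $\tau=1/16$. We derive three bounds.

First, $R_i(m)=R_i(m^0)+aR_i(U)$, and $U$ is independent of $(m^0,\delta)$. By Lemma A.4 and (A.6), with probability at least $1-2\tau$,
$$|R_i(m)|\ge c\,a\,h(k^{-1/2}+h^\gamma).\tag{A.8}$$

Second, the polynomial $(U',U)\mapsto H(\pi^0+aU',m^0+aU)$ has top-degree part $a^{q+2}H(U',U)$. Also $0<\det G_\pi\le1$. By Lemma A.3 and (A.6), with probability at least $1-\tau$,
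$$|m_i-L_\pi m|\ge c\,a^{q+2}h^{2q+2}.\tag{A.9}$$

Third, $P_\pi$ preserves constants and is bounded in the maximum norm, so $|m-P_\pi m|\le Ch$ on the window. By (A.2), Lemma A.2 and Chebyshev's inequality, with probability at least $1-\tau$,
$$|L_\delta m-L_\pi m|\le Chk^{-1/2}.\tag{A.10}$$

When all three bounds hold,
$$c\,a^{q+2}h^{2q+2}\le|R_i(m)|+Chk^{-1/2}\le C|R_i(m)|/a .$$
Together with (A.8), this gives $R_i(m)^2\ge ca^{2q+6}b_n(k)$. Call $i$ *successful* if this inequality holds and $\delta_i=1$. Each $i$ in a core is successful with probability at least $1/2-4\tau=1/4$. Hence, with probability at least $1/8$, at least one eighth of the curves in a given core are successful.

For different cores these events are conditionally independent. They involve disjoint sets of the variables $U,U',\zeta$ and of the uniforms that generate $\delta$. There are order $2^{ld}$ cores, each containing at least $cn2^{-ld}$ curves. By Chernoff's inequality when $l=l_n$, and directly when $l=0$, at least $cn$ indices are successful with the stated probability. Since $B_n=n^{-1}\sum_i\delta_iR_i(m)^2$, the claim follows.

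For a balanced rule, use the second part of Lemma A.3 in (A.9). □

### A.4. Proofs of the main results

**Proof of Theorem 3.1.** By Lemma A.5 with $l=0$, under the random model, $\mathbb P(B_n\ge cb_n(k))\ge c$ for large $n$. Dominated convergence over the coefficients in (A.5) gives the following statement.

> (∗) There is no subsequence along which $B_n/b_n(k)\to0$ in probability at every model of $\mathcal G_\gamma$.

(i) By (A.4), $\sqrt n(\widehat\beta-\beta)=Z_n+D_n$. Here $Z_n$ has the normal limit in (3.1), and $D_n=\sqrt nB_n/\widehat\Sigma\ge0$. If (3.1) holds, then
$$\mathbb E\{\arctan(Z_n+D_n)-\arctan Z_n\}\to0 .$$
The integrand is nonnegative and $Z_n$ is tight, so $D_n\to0$ in probability. Thus $\sqrt nB_n\to0$ in probability at every model of $\mathcal G_\gamma$. By (∗), $\sqrt n\,b_n(k)\to0$.

(ii) At a model with $m=0$ we have $B_n=0$, so (A.4) gives $n^{-1/2}=O(\rho_n)$. Then (A.4) gives $B_n=O_P(\rho_n)$ at every model of $\mathcal G_\gamma$. By (∗), $b_n(k)=O(\rho_n)$.

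(iii) On the complete cases,
$$\widehat m-m=(W\varepsilon-Am)-WX(\widehat\beta-\beta).\tag{A.11}$$
Given the curves and indicators, $|W\varepsilon-Am|^2$ has mean $nB_n+\|W\|_F^2$. Its variance is
$$4|W^TAm|^2+2\|W^TW\|_F^2,$$
which is at most $C$ times the mean under (A.3).

Each row of $W$ sums to one and has at most $Ck$ nonzero entries. So $\|W\|_F^2\ge cn/k\to\infty$ with probability tending to one. By Chebyshev's inequality, $|W\varepsilon-Am|^2\ge cn(B_n+1/k)$ with probability tending to one.

The last term of (A.11) has squared norm $O_P(1+nB_n^2)$, which is of smaller order. Hence $\mathcal E_n\ge c(B_n+1/k)$ with probability tending to one, and (∗) completes the proof.

The balanced case follows in the same way from the last assertion of Lemma A.5. □

**Proof of Theorem 3.2.** For $x\in M$ and small $r\ge0$, define
$$\bar m_x(r)=\frac{\int_{S^{d-1}}(m\pi)(\Phi_x(r\theta))\,\mu_x(r\theta)\,d\theta}{\int_{S^{d-1}}\pi(\Phi_x(r\theta))\,\mu_x(r\theta)\,d\theta}.$$
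By Lemma A.1(a), this is the conditional mean of $m(\xi)$ given $\|\xi-x\|=r$ and $\delta=1$.

Replace $\pi\circ\Phi_x$ by its Taylor polynomial at $0$ of degree $\lceil s\rceil-1$. The error is $O(|z|^s)$, and $m(\Phi_x(z))-m(x)=O(|z|)$. So the replacement changes $\bar m_x(r)-m(x)$ by $O(r^{1+s})$.

The new ratio is a smooth function of $r$ near $0$, with derivatives bounded uniformly in $x$. It is even, by the substitution $\theta\mapsto-\theta$. Taylor's formula therefore gives a polynomial $p_x$ of degree at most $q$ with
$$p_x(0)=m(x),\qquad|\bar m_x(r)-p_x(r^2)|\le C(r^{1+s}+r^{2q+2})\le Cr^{1+s}.$$

Take $x=\xi_i$ and $r_j=\|\xi_j-x\|$. The radial rule reproduces $p_x(r_j^2)$, so
$$-R_i(m)=\sum_jW_{ij}\{\bar m_x(r_j)-p_x(r_j^2)\}+\sum_jW_{ij}\{m(\xi_j)-\bar m_x(r_j)\}.$$
Condition on $\xi_i$ and on all the pairs $(r_j,\delta_j)$. This fixes the weights $W_{ij}$. It also determines the event $\mathcal A_i$ that $h_i\le Ch$, $|J_i|\le Ck$ and $\max_j|W_{ij}|\le C/k$.

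On $\mathcal A_i$, the first sum is $O(h^{1+s})$. The second has $O(k)$ independent centred terms, each of size $O(h/k)$. Hence
$$\mathbb E\{R_i(m)^2\mathbb 1_{\mathcal A_i}\}\le Cb_n(k).$$
The same holds for each coordinate of $g$. By Lemmas A.1 and A.2, all the $\mathcal A_i$ hold with probability tending to one. So $|Am|^2$ and $\|Ag\|_F^2$ are $O_P(nb_n(k))$, and Cauchy–Schwarz gives $B_n=O_P(b_n(k))$.

The statements about $\widehat\beta$ now follow from (A.4) and the central limit theorem. Finally, (A.3) and (A.11) give
$$\mathcal E_n=O_P\big(k^{-1}+b_n(k)+n^{-1}+b_n(k)^2\big)=O_P\big(k^{-1}+h^{2+2s}\big).\qquad□$$

**Proof of Corollary 3.1.** The two terms of $b_n(k)$ are equal at $k=n^{2s/(d+2s)}$, where each equals
$$\rho_n^*=n^{-2(1+s)/(d+2s)} .$$
For $d>2$, the first term decreases in $k$ and the second increases. So $b_n(k)\ge\rho_n^*$ for every $k$. For $d\le2$, we have $\rho_n^*\le1/n$.

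In all cases, the minimum of $n^{-1/2}+b_n(k)$ has order $n^{-1/2}+\rho_n^*$. Also $\sqrt n\rho_n^*\to0$ exactly when $d<4+2s$. The expression $k^{-1}+h^{2+2s}$ is minimised at $k\asymp n^{(2+2s)/(d+2+2s)}$. Both choices of $k$ satisfy (H3), so Theorems 3.1 and 3.2 give the result. □

**Proof of Theorem 3.3.** Work under (A.5), given a good sample, and fix one candidate. Since $l_n=O(\log\log n)$, we have $a_{l_n}=n^{-o(1)}$. By Lemmas A.2 and A.5, except with probability $C\exp(-c\log^2n)$,
$$\|A\|_{\rm op}\le C,\qquad |Am|^2=nB_n\ge n^{1-o(1)}\rho_n^* .$$
The $o(1)$ term is the same for all candidates. In this model,
$$\widehat\beta-\beta=\frac{|Am|^2+(\eta+\varepsilon)^TA^TAm+\eta^TA^TA\varepsilon}{|A(m+\eta)|^2}.$$

We have $|m|\le C\sqrt n$, and $|\eta|,|\varepsilon|\le2\sqrt n$ except with probability $2e^{-cn}$. The denominator is then at most $Cn$. Gaussian tail bounds, applied conditionally on $\varepsilon$ for the last term, show that the two noise terms in the numerator are at most $\sqrt n\log n$ in absolute value, except with probability $C\exp(-c\log^2n)$.

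Since $d>4+2s$, the term $|Am|^2$ exceeds these bounds by a power of $n$. Therefore $\widehat\beta-\beta\ge n^{-o(1)}\rho_n^*$.

The exceptional probabilities remain summable after multiplication by $n^{C_0}$. By the Borel–Cantelli lemma, almost surely the bound holds for all candidates and all large $n$. By Fubini's theorem, this is true at almost every model (A.5). □
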